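# Conformal Prediction of Never-Observed Hidden Markov States with Exact Validity and Optimal Size via Determinantal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction calibrates on past values of the quantity it predicts. In a Hidden Markov Model (HMM) that quantity is the hidden state, and usually none of its past values is available. From a single unlabeled trajectory, we construct a prediction set for a stretch of hidden states whose coverage equals $1-\alpha$ exactly. This holds for every sample size, initial distribution, transition matrix and choice of observation distributions, even when the model cannot be identified. If the transition matrix is ergodic and invertible and the observation distributions are distinct, the expected size is asymptotically minimal among exactly valid methods that ignore the names of the states. For smoothing, it matches an oracle that knows the model up to those names. Dependence is essential: with IID states, no valid label-free method beats blind guessing. Predicting one state by name takes order $1/\alpha$ labels in the IID case, whereas order $\log(1/\alpha)$ labels suffice under the conditions above. The key idea is to turn the unobservable coverage condition into a multilinear identity among determinants of observable averages.

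## 1 Introduction

Nettasinghe et al. (2023) brought the finite-sample guarantee of conformal prediction (Vovk et al., 2005) to HMMs whose states are revealed throughout calibration. In the problem studied here, the states stay hidden.

**Problem of quantifying the uncertainty of states that are never observed:** A Markov chain $X_1,X_2,\dots$ on $\mathcal X=\{1,\dots,k\}$, $k\ge2$, has initial distribution $\nu$ and transition matrix $P$. Given the states, the observations $Y_t$ are independent with distributions $B_{X_t}$ on a standard Borel space $\mathcal Y$. Only $k$ and $\mathcal Y$ are known.

We see $Y_1,\dots,Y_n$, where $n=N+T+T_1+d$. The first $N$ times are unlabeled. The next $T$ states are revealed, and the $T_1\ge1$ states after them are to be predicted. The last $d$ times are again unlabeled, so $d=0$ is filtering and large $d$ is smoothing. The main case is $T=0$. Given $\alpha\in(0,1)$, we want a random set $\mathcal C_{1-\alpha}\subseteq\mathcal X^{T_1}$ that is *exactly valid*:

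$$\mathbb P\{(X_{N+T+1},\dots,X_{N+T+T_1})\in\mathcal C_{1-\alpha}\}=1-\alpha\quad\text{for every }(\nu,P,B).\tag{1}$$

Blind guessing, which includes each sequence with probability $1-\alpha$, satisfies (1). The problem is to satisfy it with sets as small as those available when the model is known.

**Currently available solutions and their limitations:** Nettasinghe et al. treat finite $\mathcal Y$ with $N=d=0$. They permute the blocks between visits to a state–observation pair, which are exchangeable by Diaconis and Freedman (1980). Locating these blocks requires every state to be either revealed or part of the candidate sequence. Plug-in methods fit the HMM to unlabeled data, but their coverage is only approximate. A union over a confidence region for the parameters, in the manner of Berger and Boos (1994), can give a lower bound on coverage. It does not give equality, and it can over-cover heavily when the parameters are weakly identified.

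**Main contributions:**

1. We achieve (1) with no assumption on $(\nu,P,B)$ and any number $T\ge0$ of labels (Theorem 3.4).
2. We find the smallest asymptotic size compatible with (1), up to the naming of the states, and attain it under the standard nonparametric identifiability conditions. For finite $\mathcal Y$ the excess size is $O(N^{-1/2}\log^3N)$ (Theorem 3.5).
3. We prove an exponential gap between the numbers of labels needed with IID states and with Markovian states (Theorem 4.1).

**Motivation:** An HMM is typically used because its states are costly or impossible to measure. A patient monitor may record months of sensor readings and only a few confirmed diagnoses. With no labels, a set for a stretch of states still says which times share a regime and where the regime changes. A few labels then attach names to the regimes.

## 2 Preliminaries and Related Work

This section fixes the benchmarks for size and reviews the closest earlier work.

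### 2.1 Predictors, Symmetry and Oracles

Put $q=T+T_1$, $I=\{N+1,\dots,N+q\}$ and $\theta=(P,B)$. A *predictor* is a measurable function $F:\mathcal X^q\times\mathcal Y^n\to[0,1]$. The value $F((x',x''),y)$ is the probability of including $x''\in\mathcal X^{T_1}$ when the labels are $x'$ and the observations are $y$. Its *coverage* is $\mathbb E F(X_I,Y)$ and its *size* is $\mathbb E|\mathcal C_{1-\alpha}|$.

A predictor is *symmetric* if $F(\sigma x,y)=F(x,y)$ for every renaming $\sigma$ of the states. Averaging a predictor over renamings preserves exact validity. It also preserves the size averaged over the $k!$ renamings of the model, which unlabeled data cannot distinguish.

A *block* is an interval of times $\{t,\dots,t+R-1\}$. Its *boundary states* are $X_t$ and $X_{t+R}$. For a bounded function $u$ of the states and observations in a block, define the $k\times k$ matrix

$$M(u)_{zz'}=\mathbb E[\,u\,\mathbb 1\{X_{t+R}=z'\}\mid X_t=z\,].$$

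A *rule* is a predictor $h$ that uses only the observations in some block containing $I$. It is *balanced* under $\theta$ if $M(h)=(1-\alpha)P^R$, where $R$ is the length of that block. This says that its coverage is $1-\alpha$ given the boundary states. Enlarging the block preserves balance.

For a given model $(\nu,\theta)$ we use three oracle sizes, $\mathrm{OPT}\le\mathrm{OPT}_{\rm sym}\le\mathrm{OPT}_{\rm bal}$. Each is an infimum over predictors that may depend on the model.

- $\mathrm{OPT}$ allows all predictors with coverage at least $1-\alpha$ under that model.
- $\mathrm{OPT}_{\rm sym}$ allows the symmetric ones among them.
- $\mathrm{OPT}_{\rm bal}$ allows the symmetric predictors that are balanced on $\{1,\dots,n\}$.

We call $\theta$ *regular* if $P$ is irreducible, aperiodic and invertible, and $B_1,\dots,B_k$ are pairwise distinct. Its stationary distribution is the row vector $\pi$.

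### 2.2 Relaxing Exchangeability and the Need for Labels

Chernozhukov et al. (2018), Oliveira et al. (2024) and Barber and Pananjady (2025) bound the coverage lost to temporal dependence. Basarkar et al. (2026) apply the block permutations of Nettasinghe et al. to observed Markov chains. All of these calibrate on observed values of the target.

Two recent papers consider unobserved targets. Su et al. (2024) run adaptive conformal inference on a particle filter, and control the weight of the covered particles. Zheng et al. (2026) obtain a finite-sample lower bound on coverage for a latent variable, assuming exchangeable units and a specified response distribution for each candidate value. In our problem those distributions are unknown and coverage must be exact.

Regularity is the identifiability condition of Alexandrovich et al. (2016), who built on Allman et al. (2009) and Gassiat et al. (2016). Estimation errors for hidden quantities are bounded by De Castro et al. (2017) and Pham et al. (2026). Steinhardt and Liang (2016) estimate risks without labels from conditional independence. Such bounds deteriorate near unidentifiable models, whereas (1) must hold there too.

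Several ingredients are borrowed. Recovering hidden structure from eigenprojections of observable matrices is the spectral method (Mossel and Roch, 2006; Hsu et al., 2012). Estimating polynomials without bias from independent samples is classical (Halmos, 1946), as is building similar tests from polynomial constraints (Linnik, 1968). Our filter stability lemma combines observability (van Handel, 2009) with the exterior-square argument of Benoist et al. (2019). Castelli and Cover (1995) showed that labels name the components of an identified mixture exponentially fast. To our knowledge, exact coverage at optimal size for a never-observed HMM state is new.

## 3 Quantifying the Uncertainty of Hidden States Without Labels

We first express hidden events through observable ones, and then turn that expression into an algorithm. The construction is for $\mathcal Y=\{1,\dots,m\}$. A general $\mathcal Y$ is *quantized*: each observation is replaced by its class in a finite partition, which gives another HMM.

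### 3.1 Hidden Events as Rational Functions of Observable Ones

Let $D_y=\operatorname{diag}(B_1(y),\dots,B_k(y))$ and $M_y=D_yP$. For a word $w=y_1\cdots y_j$ with indicator $\mathbb 1_w$, put $M_w=M_{y_1}\cdots M_{y_j}=M(\mathbb 1_w)$. Let $E_i$ be the diagonal projection onto state $i$, and $\mathbf 1$ the column of ones. We use words of length $\ell=k^2$, and write $K=k^2$ for the dimension of $\mathbb R^{k\times k}$.

**Lemma 3.1.** *If $\theta$ is regular, the matrices $M_w$ with $|w|=\ell$ span $\mathbb R^{k\times k}$.*

A *design* consists of words $w_1,\dots,w_K$, $v_1^-,\dots,v_k^-$ and $v_1^+,\dots,v_k^+$ of length $\ell$, and an integer $1\le\zeta\le mk^2$. There are finitely many designs. For a stationary model, let $U$ have rows $\pi M_{v_i^-}$, let $V$ have columns $M_{v_i^+}\mathbf 1$, and put

$$\lambda_i=\sum_y\zeta^yB_i(y),\qquad\Delta=\prod_{i<j}(\lambda_i-\lambda_j)^2.$$

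The *quality* of the design is $|\Delta\cdot\det P\cdot\det U\cdot\det V\cdot\det[M_{w_1},\dots,M_{w_K}]|$, where the last determinant treats matrices as vectors. Every regular model has a design of positive quality. Lemma 3.1 supplies the words, and each equation $\lambda_i=\lambda_j$ excludes fewer than $m$ values of $\zeta$.

A *short block* has length $s=\ell+q$. Let $e_a$ indicate that its first $\ell$ observations are $w_a$, so that $M(e_a)=M_{w_a}P^q$. When these matrices form a basis, let the row vector $\beta(u)\in\mathbb R^K$ hold the coordinates of $M(u)$ in that basis. The array $\mathbf b=(\beta_a(\mathbb 1_v))_{v\in\mathcal Y^s,\,a\le K}$ involves only observable events.

Now let $\kappa$ be an orbit of $\mathcal X^q$ under renaming. Let $\chi_{\kappa,v}$ indicate that the observations in the short block are $v$ and its last $q$ states lie in $\kappa$. This event is hidden.

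**Lemma 3.2.** *For each design there are polynomials $\Phi_0$ and $\Phi_{\kappa,v,a}$, not depending on the model, such that*

$$\Phi_0(\mathbf b)=\Delta^q,\qquad\Phi_{\kappa,v,a}(\mathbf b)=\Delta^q\,\beta_a(\chi_{\kappa,v})$$

*whenever $P$ is invertible, $\Delta\ne0$ and the $M_{w_a}$ form a basis.*

Recovering an individual state means solving an eigenvalue problem, which is not a rational operation. Summing over an orbit leaves only symmetric functions of the eigenvalues, and those are polynomials in traces. The lemmas of this section are proved in Appendix A. Let $L\ge1$ bound the degrees of these polynomials over all designs.

### 3.2 Conformal Prediction from an Unlabeled Trajectory

Put $r=\lceil\log^2N\rceil$. The *test block* is

$$\{N-2r+1,\dots,N+q+\min(d,2r)\}.\tag{2}$$

From now on $R$ is its length, and any block of that length is *long*. Index $\bar e_1,\dots,\bar e_K$ by pairs $(i,j)$, and let $\bar e_{(i,j)}$ indicate that a long block begins with $v_i^+$ and ends with $v_j^-$.

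A model is *admissible* for the design if $P$ is invertible, $\Delta\neq0$, and both $(M_{w_a})$ and $(M(\bar e_a))$ are bases. In that case $\bar\beta(u)$ denotes the coordinates of $M(u)$ in the latter basis.

Fix a symmetric rule $h$ on the test block. Then $g=h-(1-\alpha)$ is a function $g(\kappa,y)$ of an orbit and the block's observations. Write $y=y^-y^0y^+$, where $y^0$ consists of the $s$ observations ending at time $N+q$. Define the observable functions

$$u_{\kappa,v,a}(y)=g(\kappa,y^-vy^+)\,e_a(y^0).$$

They can be evaluated on any long block.

**Tables:** A *table* $S$ is a matrix with $K$ columns whose rows are indexed by functions. A short table has rows $\mathbb 1_v$ and $e_a$. A long table has rows $u_{\kappa,v,a}$ and $\bar e_a$. The numbers of rows do not depend on $N$ or $d$.

Let $S_e$ be the $K\times K$ submatrix with rows $e_a$ (or $\bar e_a$), and put $S^\sharp=S\operatorname{adj}(S_e)$. By Cramer's rule, each entry of $S^\sharp$ is a determinant formed from $K$ rows of $S$. It is therefore linear in each column, as is $\det S_e$.

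Take a long table $S^0$ and short tables $S^1,\dots,S^L$. Write each monomial of a polynomial $\Phi$ from Lemma 3.2 as a product of exactly $L$ factors, padding with ones. Replace the $j$-th factor by $\det S^j_e$ if it is $1$, and by $S^{j\sharp}(\mathbb 1_v,a)$ if it is the variable $\mathbf b_{v,a}$. Call the result $\widehat\Phi$, and define a function on the test block by

$$G(S^0,\dots,S^L)=\widehat\Phi_0\,\det(S^0_e)\,g-\sum_{\kappa,v,a}\widehat\Phi_{\kappa,v,a}\sum_{b=1}^KS^{0\sharp}(u_{\kappa,v,a},b)\,\bar e_b.\tag{3}$$

This function is symmetric, and it is linear in each of the $(L+1)K$ columns.

Call a table *ideal* for a model if each column has the form $u\mapsto\psi(M(u))$ for a linear functional $\psi$. The functional may differ from column to column.

**Lemma 3.3.** *If the model is admissible and the tables are ideal for it, then*

$$G=\Delta^q\prod_{j=0}^L\det S^j_e\cdot\Big(g-\sum_b\bar\beta_b(g)\,\bar e_b\Big).\tag{4}$$

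*If at least one model is admissible, then $M(G)=0$ for every model and all tables ideal for that model.*

The algorithm fills the tables with averages whose conditional means are ideal. Ties are broken by a fixed convention.

---

**Algorithm 1: Conformal Prediction for Never-Observed States**

**Input:** Observations $Y_1,\dots,Y_n$, the $T\ge0$ labels, and the level $\alpha$.

**Output:** A random set $\mathcal C_{1-\alpha}\subseteq\mathcal X^{T_1}$.

Put $\delta=N^{-1/2}\log^3N$ and $J=\big\lfloor N/\big(3(L+1)K(R+2\ell)\big)\big\rfloor$. If $N<2$, $r<\ell$ or $J=0$, guess blindly.

**Step 1:** Cut the first third of $Y_1,\dots,Y_N$ into consecutive words of length $2\ell+1$. Let the *pilot* $(\tilde\pi,\tilde P,\tilde B)$ be a stationary HMM whose word probabilities are closest to their frequencies in maximum norm. Choose a design of highest quality for the pilot. If this quality is zero or the pilot is not admissible, guess blindly.

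**Step 2:** Among the symmetric rules on the test block that are balanced under the pilot, let $h$ have the least size under the pilot.

**Step 3:** In the middle third, assign to each column of each table its own run of $J$ consecutive *cells*. A cell consists of $\ell$ observations, then a block, then $\ell$ more observations. The block is long for table $0$ and short otherwise.

Index the columns by pairs $(i,j)$. For column $(i,j)$, cell $t$ gives the vector

$$\xi_t=\big(\mathbb 1\{\text{the cell begins with }v_i^-\text{ and ends with }v_j^+\}\cdot u(\text{block})\big)_u.$$

Its pilot mean is $\tilde\xi=\big((\tilde U\tilde M(u)\tilde V)_{ij}\big)_u$. Let $\tau$ be the first $t$ with $\|\sum_{t'\le t}(\xi_{t'}-\tilde\xi)\|_\infty>\delta J$, or $J$ if there is none. The columns $J^{-1}\sum_{t\le\tau}\xi_t$ form tables $\hat S^0,\dots,\hat S^L$. The columns $\tilde\xi$ form tables $\tilde S^0,\dots,\tilde S^L$.

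**Step 4:** Put $Z=\tilde\Delta^q\prod_j\det\tilde S_e^j$ and $\hat G=G(\hat S^0,\dots,\hat S^L)/Z$.

**Step 5:** Let $\eta$ be the largest number in $[0,1]$ such that $1-\alpha+\eta\hat G\in[0,1]$ for all $x\in\mathcal X^q$ and all possible observations after the first third.

**Return** the set with inclusion probabilities $F=1-\alpha+\eta\hat G$.

---

Step 2 is feasible because the constant rule is balanced. In Step 4, $Z\neq0$ because $A\mapsto\tilde UA\tilde V$ carries bases to bases. The design, $h$, $Z$ and $\eta$ depend only on the first third of the data.

### 3.3 Theoretical Analysis of Algorithm 1

**Theorem 3.4 (exact validity).** *For all $N,T,T_1,d$ and $\alpha$, Algorithm 1 defines a symmetric predictor that satisfies (1). The same holds on a general $\mathcal Y$ with any fixed quantization.*

The proof is in Appendix B, and its idea is as follows. Given the boundary states, the blocks are independent. A weighted and stopped block average then has a mean that is linear in $M(u)$. The linear functional is unknown, but Lemma 3.3 holds for all functionals. Since $G$ is multilinear, it has mean zero.

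The argument uses no mixing, stationarity or identifiability. For instance, when $P$ is singular, all the matrices $M(u)$ lie in a proper subspace. Every determinant then has mean zero, and the algorithm guesses blindly on average.

**Theorem 3.5 (optimal size).** *Fix $k,T,T_1$ and $\alpha$.*

**(a)** *Every exactly valid predictor is balanced under every model. Hence every symmetric one has size at least $\mathrm{OPT}_{\rm bal}$.*

**(b)** *If $\mathcal Y$ is finite and $\theta$ is regular, then for all $\nu$, $d$ and $N\ge2$, Algorithm 1 satisfies*

$$\mathbb E|\mathcal C_{1-\alpha}|\le\mathrm{OPT}_{\rm bal}+C\,\frac{\log^3N}{\sqrt N}.$$

*One constant $C$ serves for all $\theta$ in any given compact set of regular models.*

**(c)** *For general $\mathcal Y$, the quantization can be chosen as a function of $N$, independently of the model, so that $\mathbb E|\mathcal C_{1-\alpha}|\le\mathrm{OPT}_{\rm bal}+o(1)$ as $N\to\infty$. This holds for every regular $\theta$, uniformly in $\nu$ and $d$.*

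**(d)** *For regular $\theta$ there are $C$ and $\rho<1$ such that $\mathrm{OPT}_{\rm bal}\le\mathrm{OPT}_{\rm sym}+C\rho^{\min(N,d)}$.*

The proof is in Appendix C. The stopping in Step 3 keeps each column near a multiple of its pilot value for every possible data set. This forces $\eta$ to be close to one. On typical data no column stops early, and $F$ is close to $h$.

For filtering, part (a) identifies an unavoidable cost of (1): coverage must also hold given the state at the end of the record. Part (d) shows that this cost decays exponentially with the smoothing lag.

### 3.4 Practical Considerations and Alternative Implementations

**Computational complexity:** Step 3 is one pass over the data. Step 2 is a linear program with $K$ equality constraints and $\exp(O(\log^2N))$ variables. Our constants grow rapidly with $k$ and $q$, and we make no claim that the algorithm is practical at moderate $N$.

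**Black-box predictors:** The proof of Theorem 3.4 does not use how $h$ or the quantization was chosen. Any symmetric rule and any quantization learned from the first third may be used, such as the binned output of a neural network. The method is conformal in this sense of a distribution-free wrapper, although it uses no ranks.

**Naming conventions:** One might try to avoid symmetry by ordering the states, say by their mean observation. For finite $\mathcal Y$, however, coverage is a polynomial in the parameters, so exactness on an open set implies exactness everywhere. When $T=0$ and $T_1=1$, summing (1) over all renamings then gives size $k(1-\alpha)$. An informative exact statement therefore needs several target times or some labels.

## 4 The Value of Labels in Exchangeable and Markovian Settings

Nettasinghe et al. found in simulations that dependence makes their sets smaller. The next result shows that it also changes how many labels are needed.

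**Theorem 4.1 (dependence replaces labels).**

**(a)** *Let $\theta$ be regular, and use the predictor of Theorem 3.5. There are $C$ and $\rho<1$, depending only on $\theta$, such that*

$$\limsup_{N,d\to\infty}\big(\mathbb E|\mathcal C_{1-\alpha}|-\mathrm{OPT}\big)\le Ck^{T_1}\rho^T/\alpha.$$

*If $T=0$, then $\mathbb E|\mathcal C_{1-\alpha}|\le k!\,\mathrm{OPT}+o(1)$ in the same limit.*

**(b)** *Let a predictor have coverage at least $1-\alpha$ under all models with IID states. Under each such model, for all $N$ and $d$,*

$$\mathbb E|\mathcal C_{1-\alpha}|\ge(1-\alpha)k^{T_1}\ \text{ if }T=0,\qquad\mathbb E|\mathcal C_{1-\alpha}|\ge k\big(1-3\alpha(T+1)\big)\ \text{ if }T_1=1.$$

The proof is in Appendix D.

**An example:** Let $T_1=1$ and let the $B_i$ have disjoint supports, so that $\mathrm{OPT}=1-\alpha$. With IID states, every valid set has expected size at least $0.9k$ as long as $T+1\le1/(30\alpha)$. No amount of unlabeled data helps. With an ergodic invertible $P$, $O(\log(1/\alpha))$ labels and enough unlabeled data give an exactly valid set of expected size at most $1.1$.

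## 5 Discussion and Conclusion

Exact calibration of a prediction set does not require that its target ever be observed. For HMMs, one unlabeled trajectory gives coverage exactly $1-\alpha$ under every model. Under the usual identifiability conditions it also gives the least asymptotic size that exactness and symmetry permit. Labels are then needed only to name the states.

The sets are randomized, and their coverage is not conditional on the full record. The guarantee relies on the HMM structure and on knowing $k$. We have not shown that the rate in Theorem 3.5(b) is optimal. Whether sample size and running time can be made polynomial in $k$ and $q$ for well-conditioned models remains open.

## References

- Alexandrovich, G., Holzmann, H. and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.
- Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
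- Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.
- Basarkar, A., Kendall, E. B., Randahl, D., Williams, J. P. and Hermansen, G. H. (2026). Conflict forecasting via conformal prediction for Markov processes. arXiv:2604.25139.
- Benoist, T., Fraas, M., Pautrat, Y. and Pellegrini, C. (2019). Invariant measure for quantum trajectories. *Probab. Theory Related Fields* 174.
- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.
- Castelli, V. and Cover, T. M. (1995). On the exponential value of labeled samples. *Pattern Recognition Letters* 16.
- Chernozhukov, V., Wüthrich, K. and Zhu, Y. (2018). Exact and robust conformal inference methods for predictive machine learning with dependent data. *COLT*.
- De Castro, Y., Gassiat, É. and Le Corff, S. (2017). Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. *IEEE Trans. Inform. Theory* 63.
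- Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Ann. Probab.* 8.
- Gassiat, É., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* 26.
- Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.
- Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* 78.
- Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. AMS.
- Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16.
- Nettasinghe, B., Chatterjee, S., Tipireddy, R. and Halappanavar, M. (2023). Extending conformal prediction to hidden Markov models with exact validity via de Finetti's theorem for Markov chains. *ICML*. arXiv:2210.02271.
- Oliveira, R. I., Orenstein, P., Ramos, T. and Romano, J. V. (2024). Split conformal prediction and non-exchangeable data. *JMLR* 25.
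- Pham, T., Le, D., Rinaldo, A. and Ho, N. (2026). The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680.
- Steinhardt, J. and Liang, P. (2016). Unsupervised risk estimation using only conditional independence structure. *NeurIPS*.
- Su, X., Zhou, Z. and Luo, R. (2024). Adaptive conformal inference by particle filtering under hidden Markov models. arXiv:2411.01558.
- van Handel, R. (2009). Observability and nonlinear filtering. *Probab. Theory Related Fields* 145.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Zheng, M., Zhou, W. and Zhu, S. (2026). Conformal inference for latent variables. arXiv:2608.03607.

## A Proofs of the Algebraic Lemmas

**Proof of Lemma 3.1.** Let $\mathcal A_j=\operatorname{span}\{M_wP^{-j}:|w|=j\}$, so that $\mathcal A_0$ is spanned by the identity. Summing over the last letter and using $\sum_yM_y=P$ gives $\mathcal A_j\subseteq\mathcal A_{j+1}$. Splitting off the first letter gives

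$$\mathcal A_{j+1}=\operatorname{span}\{D_yPAP^{-1}:A\in\mathcal A_j,\ y\in\mathcal Y\}.$$

Once two consecutive spaces agree, all later ones agree. By dimension, $\mathcal A=\mathcal A_\ell$ is therefore invariant under each map $A\mapsto D_yPAP^{-1}$.

Summing these maps shows that conjugation by $P$ maps $\mathcal A$ into itself, and hence onto itself. So $\mathcal A$ is invariant under left multiplication by each $D_y$. The $B_i$ are distinct, so the algebra generated by the $D_y$ contains every $E_i$. Thus $\mathcal A$ is invariant under left multiplication by $P^tE_iP^{-t}$ for all $t\ge0$. It therefore contains

$$E_iP^tE_lP^{-t}E_j,$$

which is $(P^t)_{il}(P^{-t})_{lj}$ times the $(i,j)$ matrix unit. Choose $t$ with $P^t$ entrywise positive, and then $l$ with $(P^{-t})_{lj}\ne0$. This shows $\mathcal A=\mathbb R^{k\times k}$. ∎

**Proof of Lemma 3.2.** For $1\le t\le q$, let $A_{t,y}$ be the $K\times K$ matrix whose $a$-th row is $\beta(e_a\mathbb 1\{Y_{\ell+t}=y\})$, with times counted within the block. Its entries are linear in $\mathbf b$. Put $Q_t=P^{q-t+1}$. Then

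$$M(e_a\mathbb 1\{Y_{\ell+t}=y\})=M_{w_a}P^{t-1}D_yQ_t=M(e_a)\,Q_t^{-1}D_yQ_t.$$

So $A_{t,y}$, acting on coordinate rows, represents right multiplication by $Q_t^{-1}D_yQ_t$. Hence $A_t=\sum_y\zeta^yA_{t,y}$ represents right multiplication by $Q_t^{-1}\operatorname{diag}(\lambda)Q_t$, and

$$\operatorname{tr}A_1^p=k\sum_i\lambda_i^p\qquad(p\ge1).\tag{5}$$

Let $\Lambda_i(z)=\prod_{j\ne i}(z-\lambda_j)/(\lambda_i-\lambda_j)$. Then $\Lambda_i(A_t)$ represents right multiplication by $Q_t^{-1}E_iQ_t$.

Write $v=wy_1\cdots y_q$ with $|w|=\ell$. The powers of $P$ telescope, giving

$$M(\chi_{\kappa,v})=\sum_{x\in\kappa}M_w\prod_{t=1}^qE_{x_t}D_{y_t}P=\sum_{x\in\kappa}M_wP^q\prod_{t=1}^qQ_t^{-1}E_{x_t}D_{y_t}Q_t.$$

The coordinate row $c_w$ of $M_wP^q$ is the sum of $\beta(\mathbb 1_{v'})$ over the words $v'$ that begin with $w$. It is linear in $\mathbf b$, and

$$\beta(\chi_{\kappa,v})=\sum_{x\in\kappa}c_w\prod_{t=1}^q\Lambda_{x_t}(A_t)A_{t,y_t}.\tag{6}$$

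Treat $\lambda$ and the entries of $c_w$ and the $A_{t,y}$ as independent variables. The denominator of each $\Lambda_i$ divides $\Delta$, so $\Delta^q$ times the right side of (6) is a polynomial. It is symmetric in $\lambda$, because permuting the $\lambda_i$ permutes the $\Lambda_i$ and $\kappa$ is an orbit. It is therefore a polynomial in the power sums of $\lambda$ and the remaining variables. Substituting (5) gives $\Phi_{\kappa,v,a}$. The same substitution in $\Delta^q$ gives $\Phi_0$. ∎

**Proof of Lemma 3.3.** In an ideal short table, row $u$ equals $\beta(u)S_e$. So row $u$ of $S^\sharp$ equals $\det(S_e)\beta(u)$. The same holds for a long table with $\bar\beta$. In particular, $\widehat\Phi=\Phi(\mathbf b)\prod_{j\ge1}\det S_e^j$. Also,

$$M(g)=\sum_{\kappa,v,y^-,y^+}g(\kappa,y^-vy^+)\,M_{y^-}M(\chi_{\kappa,v})M_{y^+}=\sum_{\kappa,v,a}\beta_a(\chi_{\kappa,v})\,M(u_{\kappa,v,a}).$$

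Inserting these facts and Lemma 3.2 into (3) gives (4). The definition of $\bar\beta$ then gives $M(G)=0$.

Now take any model and tables ideal for it. Join the model to an admissible one by a line segment, keeping the functionals $\psi$ fixed. Along the segment, $M(G)$ is a polynomial in the position. Admissibility is the nonvanishing of another polynomial, which is nonzero at one endpoint. So $M(G)$ vanishes at all but finitely many points of the segment, and hence at all of them. ∎

## B Proof of Theorem 3.4 (Exact Validity)

The output is symmetric by (3) and lies in $[0,1]$ by Step 5. Whether the algorithm guesses blindly is decided by the first third of the data, and in that case $F=1-\alpha$.

Otherwise, consider the test block and the blocks inside the cells. Let $\mathcal G$ be generated by their boundary states and by all states and observations outside them. The design, $h$, $Z$, $\eta$ and the vectors $\tilde\xi$ are $\mathcal G$-measurable. By the Markov property, the blocks are independent given $\mathcal G$. A function $u$ of a block of length $R'$ with boundary states $z,z'$ has conditional mean

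$$M(u)_{zz'}/(P^{R'})_{zz'},\tag{7}$$

where the denominator is almost surely positive.

Fix a column. The indicator in $\xi_t$ is $\mathcal G$-measurable. Given $\mathcal G$, the event $\{\tau\ge t\}$ depends only on the earlier blocks of that column. Therefore

$$\mathbb E\Big[\sum_{t\le\tau}\xi_t\,\Big|\,\mathcal G\Big]=\sum_{t=1}^J\mathbb P\{\tau\ge t\mid\mathcal G\}\,\mathbb E[\xi_t\mid\mathcal G].$$

By (7), the right side has the form $u\mapsto\psi(M(u))$. So the tables $\bar S^j=\mathbb E[\hat S^j\mid\mathcal G]$ are ideal for the true model.

Given $\mathcal G$, the columns are independent of one another and of the test block. Let $z,z'$ be the boundary states of the test block. Multilinearity and (7) give

$$\mathbb E\big[G(\hat S^0,\dots,\hat S^L)(X_I,Y)\,\big|\,\mathcal G\big]=\frac{M\big(G(\bar S^0,\dots,\bar S^L)\big)_{zz'}}{(P^R)_{zz'}}.$$

The pilot is admissible, so Lemma 3.3 shows that this is zero. Thus $\mathbb E[F(X_I,Y)\mid\mathcal G]=1-\alpha$. A quantized HMM is an HMM, which gives the last assertion. ∎

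## C Proof of Theorem 3.5 (Optimal Size)

### C.1 Part (a)

Let $F$ be exactly valid. Fix $B$ and put $W(P)=M(F-(1-\alpha))$. Then

$$W(P)_{zz'}=\sum_{x:\,x_1=z,\ x_{n+1}=z'}c(x_1,\dots,x_n)\prod_{t=1}^nP_{x_tx_{t+1}},$$

where the coefficients $c$ do not depend on $P$. This formula defines $W$ on all real matrices. For scalar $\lambda$ and invertible diagonal $D$, it gives $W(\lambda D^{-1}PD)=\lambda^nD^{-1}W(P)D$.

Validity for all $\nu$ means that $W(P)\mathbf 1=0$ for stochastic $P$. These matrices have nonempty interior in the affine space $\{P:P\mathbf 1=\mathbf 1\}$, so the identity holds on that whole space.

Suppose $Pv=\lambda v$, where $\lambda\ne0$ and $v$ has no zero entry. With $D=\operatorname{diag}(v)$, the matrix $\lambda^{-1}D^{-1}PD$ fixes $\mathbf 1$. Hence $W(P)v=0$. There is a nonempty open set of real matrices that have a basis of such eigenvectors. The polynomial $W$ vanishes on that set, so it vanishes identically. ∎

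### C.2 Four Lemmas

For the rest of this appendix $\theta$ is regular, so $\|P^t-\mathbf 1\pi\|\le C\rho^t$. The constants $C$, $c>0$ and $\rho<1$ may change from line to line. They never depend on $N$, $d$, $r$ or $\nu$. For finite $\mathcal Y$, they can be chosen uniformly in a neighborhood of $\theta$, and hence on compact sets of regular models.

For general $\mathcal Y$, fix one quantization that is regular. Let $p_i$ be the density of $B_i$ with respect to $\mu=k^{-1}\sum_jB_j$. Define $D_y$ from these densities, and read sums over words as integrals against products of $\mu$.

The *stationary size* of a rule is its size when the block starts from $\pi$.

**Lemma C.1 (concentration).** *Let $f_t$ be one function $f$, with $|f|\le1$, evaluated on consecutive disjoint intervals of equal length. From any initial distribution,*

$$\mathbb P\Big\{\Big|\sum_{t\le j}(f_t-\mathbb E_\pi f)\Big|>C+x\Big\}\le2\exp\big(-x^2/(Cj)\big),$$

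*where $C$ depends only on $P$.*

*Proof.* Given all states and observations through interval $t$, the mean of $f_{t+i}$ is within $C\rho^i$ of $\mathbb E_\pi f$. So the centered sum has bounded mean, and its Doob martingale has bounded increments. Apply Azuma's inequality. ∎

**Lemma C.2 (rebalancing).** *Let $h_0$ be a symmetric rule on a block of sufficiently large length $R$, with $\|M(h_0)-(1-\alpha)P^R\|\le\varepsilon$. Then some balanced symmetric rule on that block is uniformly within $C\varepsilon$ of $h_0$.*

*Proof.* Take a design of highest quality, for the fixed quantization if necessary. We have

$$M(\bar e_{(i,j)})=M_{v_i^+}P^{R-2\ell}M_{v_j^-}=(M_{v_i^+}\mathbf 1)(\pi M_{v_j^-})+O(\rho^R).\tag{8}$$

The limiting matrices form a basis, since $U$ and $V$ are invertible. Put $g_0=h_0-(1-\alpha)$ and $g_1=g_0-\sum_b\bar\beta_b(g_0)\bar e_b$. Then $M(g_1)=0$ and $|g_1-g_0|\le C\varepsilon$. The required rule is

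$$1-\alpha+\frac{g_1}{1+C\varepsilon/\min(\alpha,1-\alpha)}.\qquad∎$$

**Lemma C.3 (forgetting).** *Put $\varphi_v=\pi M_v/(\pi M_v\mathbf 1)$, with $\varphi_v=\pi$ if $M_v=0$. Then*

$$\varepsilon_j:=\sum_{|v|=j}\|M_v-M_v\mathbf 1\varphi_v\|\le C\rho^j.$$

*Proof.* Under stationarity, the conditional mutual informations

$$\mathrm I(X_1;Y_{j\ell+1},\dots,Y_{(j+1)\ell}\mid Y_1,\dots,Y_{j\ell})$$

sum to at most $\log k$, so they tend to zero. Pinsker's inequality gives

$$\sum_z\pi_z\sum_{|v|=j\ell}\ \sum_{|w|=\ell}\big|\big((M_v-M_v\mathbf 1\varphi_v)M_w\mathbf 1\big)_z\big|\to0.$$

By Lemma 3.1, $\sum_w|aM_w\mathbf 1|\ge c\|a\|$ for every row vector $a$. For general $\mathcal Y$ this follows from the quantized case by the triangle inequality. Hence $\varepsilon_{j\ell}\to0$.

Let $\gamma_j=\sum_{|v|=j}\|\wedge^2M_v\|^{1/2}$, where $\|\wedge^2A\|$ is the product of the two largest singular values of $A$. This sequence is submultiplicative. The second singular value of $M_v$ is at most its distance from any matrix of rank at most one. Since $\sum_v\|M_v\|\le k$, Cauchy–Schwarz gives $\gamma_j\le(k\varepsilon_j)^{1/2}$. Thus $\gamma_{j_0}<1$ for some $j_0$, and so $\gamma_j\le C\rho^j$. For finite $\mathcal Y$, the inequality $\gamma_{j_0}<1$ persists near $\theta$.

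Finally, the $(z,z')$ entry of $M_v-M_v\mathbf 1\varphi_v$ is

$$\frac{(M_v)_{zz'}(\pi M_v\mathbf 1)-(M_v\mathbf 1)_z(\pi M_v)_{z'}}{\pi M_v\mathbf 1}.$$

The numerator is a $2\times2$ determinant of absolute value at most $C\|\wedge^2M_v\|$. The denominator is at least $c\|M_v\|\ge c\|\wedge^2M_v\|^{1/2}$. Hence $\varepsilon_j\le C\gamma_j$. ∎

**Lemma C.4 (localization).** *Let $r\le N/3$ be any sufficiently large integer. Let $F$ be a symmetric predictor. Suppose that $F$ is balanced, or that $d\ge2r$ and $F$ has coverage $1-\alpha$. Then some balanced symmetric rule on the block (2) has stationary size at most the size of $F$ plus $C\rho^r$.*

*Proof.* First let $d\ge2r$. Write the record as $w\,v\,y\,v'\,w'$, where $y$ is observed on $I$ and $|v|=|v'|=r$. With $M_{x,y}=\prod_{t\le q}E_{x_t}D_{y_t}P$, the joint law of $X_I$ and the record is

$$\nu M_wM_vM_{x,y}M_{v'}M_{w'}\mathbf 1.$$

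By Lemma C.3, it is within $C\rho^r$ in total variation of the probability law

$$(\nu M_wM_v\mathbf 1)\,(\varphi_vM_{x,y}M_{v'}\mathbf 1)\,(\varphi_{v'}M_{w'}\mathbf 1).$$

Under this second law, the conditional distribution of $(w,w')$ given everything else depends only on $(v,v')$. Average $F$ against that distribution to get a symmetric rule $h_0(x,vyv')$. Under the second law, $h_0$ and $F$ have the same coverage and size.

The law of $(x,vyv')$ is within $C\rho^r$ of its stationary law. So the stationary size of $h_0$ is at most the size of $F$ plus $C\rho^r$. Also, its matrix $M_0$ on the times of $vyv'$ satisfies $\pi M_0\mathbf 1=1-\alpha+O(\rho^r)$. On the block (2), its matrix is

$$P^rM_0P^r=(1-\alpha)\mathbf 1\pi+O(\rho^r)=(1-\alpha)P^R+O(\rho^r).$$

Lemma C.2 finishes this case.

If $d<2r$, write the record as $w\,v\,y$, where $y$ now runs to the end. Keep $X_{n+1}$ in the joint law, replace only $M_v$, and average out $w$. The same comparisons hold jointly with $X_{n+1}$. Since $F$ is balanced, they give $\pi M_0=(1-\alpha)\pi+O(\rho^r)$. Thus $P^rM_0=(1-\alpha)P^R+O(\rho^r)$, and Lemma C.2 applies again. ∎

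### C.3 Part (b)

We may assume that $N$ is large, since sizes are at most $k^{T_1}$.

**The pilot is accurate.** By Lemma C.1, there is an event $\mathcal E$ of probability at least $1-1/N$, determined by the first third, on which the word frequencies are within $C\sqrt{\log N/N}$ of their stationary values. The pilot's word probabilities are then within twice this distance.

Fix a design of positive quality for $\theta$. For any stationary model, the entries of

$$H=UV,\qquad H_y=UM_yV,\qquad U\mathbf 1,\qquad\pi V$$

are probabilities of words of length at most $2\ell+1$. If they are near the true values, $H$ is invertible, and

$$H^{-1}H_y=V^{-1}D_yPV,\qquad H^{-1}U\mathbf 1=V^{-1}\mathbf 1.$$

Summing over $y$ gives the invertible matrix $V^{-1}PV$, and division by it gives $V^{-1}D_yV$. These are smooth functions of the word probabilities.

The matrix $V^{-1}\operatorname{diag}(\lambda)V$ has simple eigenvalues. Its eigenprojections $V^{-1}E_iV$ are therefore smooth too, once the states are ordered by $\lambda_i$. The formulas

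$$\pi_i=\pi E_i\mathbf 1,\qquad\pi_iB_i(y)=\pi E_iD_y\mathbf 1,\qquad\pi_iP_{ij}=\pi E_iPE_j\mathbf 1$$

now show that the parameters are smooth functions of the word probabilities.

So on $\mathcal E$ the pilot is within $C\sqrt{\log N/N}$ of $(\pi,P,B)$, after renaming its states. Renaming affects neither observable means nor the size and balance of symmetric rules. Since $R=O(\log^2N)$, the pilot and the true model give laws within $o(\delta)$ in total variation to any $R+2\ell$ consecutive times. This holds both from a common initial state and under stationarity.

On $\mathcal E$, the chosen design has pilot quality at least $c$. Each factor of the quality is bounded above, so each is bounded away from zero. By (8), the pilot is admissible and $|Z|\ge c$. We work on $\mathcal E$ from now on.

**The rule $h$ is nearly optimal.** Lemma C.4 gives a symmetric rule on the test block, balanced under $\theta$, with stationary size at most $\mathrm{OPT}_{\rm bal}+C\rho^r$. Here $\rho^r=o(\delta)$. Passing to the pilot changes its matrix and its size by $O(\delta)$. Lemma C.2, applied to the pilot, makes it feasible for Step 2 at a further cost $O(\delta)$. By the choice of $h$, and passing back to $\theta$,

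$$\text{the stationary size of }h\text{ under }\theta\text{ is at most }\mathrm{OPT}_{\rm bal}+C\delta.\tag{9}$$

**The factor $\eta$ is near one.** The entries of $\xi_t$ and $\tilde\xi$ lie in $[-1,1]$, and $J\asymp N/\log^2N$. For every possible data set, each column is within $\delta+2/J\le2\delta$ of $(\tau/J)\tilde\xi$.

The multilinear form $G$ has boundedly many terms and bounded coefficients. The tables $\tilde S^j$ are ideal for the pilot, and $h$ is balanced under the pilot. So (4) gives $G(\tilde S^0,\dots,\tilde S^L)=Zg$. It follows that, for all possible data,

$$|\hat G-\omega g|\le C\delta,\qquad\text{where }\omega=\prod_{\text{columns}}\tau/J\in[0,1].$$

Since $-(1-\alpha)\le\omega g\le\alpha$, we get $\eta\ge1-C\delta$.

**No column stops early.** Condition on the first third, which fixes the row functions. Their stationary means differ from $\tilde\xi$ by $o(\delta)$. By Lemma C.1 and a union bound, with probability at least $1-1/N$ all partial sums centered at the stationary means are at most $C\sqrt{J\log N}=o(\delta J)$ in absolute value. On that event $\omega=1$, and $|F-h|\le C\delta$.

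Given the first third, the law of the test block is within $C\rho^{N/3}$ of its stationary law. The exceptional events add at most $2k^{T_1}/N$ to the size. Together with (9), this proves (b). ∎

### C.4 Parts (c) and (d)

For (d), take a symmetric predictor with coverage at least $1-\alpha$, and scale it down so that the coverage is exactly $1-\alpha$. Apply Lemma C.4 with $r=\lfloor\min(N,d)/3\rfloor$. The resulting rule is a balanced predictor. Since $N-2r\ge r$, its size is within $C\rho^r$ of its stationary size. If $r$ is too small for the lemma, the claim holds by enlarging $C$.

For (c), choose refining finite partitions $\mathcal P_j$ that generate the $\sigma$-field of $\mathcal Y$. Let $\theta_j$ be the quantized model. It is regular for large $j$, and we take one such $\mathcal P_j$ as the fixed quantization of Section C.2. We claim that for each $\varepsilon>0$ and all large $j$ and $N$, uniformly in $\nu$ and $d$,

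$$\mathrm{OPT}_{\rm bal}(\theta_j)\le\mathrm{OPT}_{\rm bal}(\theta)+\varepsilon.\tag{10}$$

Fix a large $r$. Lemma C.4 gives a balanced symmetric rule, on at most $4r+q$ times, of size at most $\mathrm{OPT}_{\rm bal}(\theta)+\varepsilon/2$. Replace it by its conditional expectation, under the product of copies of $\mu$, given the quantized observations. This has the same effect on its matrix and size as replacing each density $p_i$ by $\mathbb E_\mu[p_i\mid\mathcal P_j]$. Both therefore change by at most

$$C(4r+q)\max_i\big\|p_i-\mathbb E_\mu[p_i\mid\mathcal P_j]\big\|_{L^1(\mu)}.$$

This tends to zero by martingale convergence. Lemma C.2 restores balance using only the fixed quantization, which proves (10).

Let $\mathcal K_j$ be the set of models on $\mathcal P_j$ for which $|\det P|$, all entries of $P^j$, and all distances $\|B_i-B_{i'}\|_1$ with $i\ne i'$ are at least $1/j$. This is a compact set of regular models. By (b), there are $N_1<N_2<\cdots$ such that the excess size is at most $1/j$ on $\mathcal K_j$ whenever $N\ge N_j$. Use $\mathcal P_j$ when $N_j\le N<N_{j+1}$. Every regular $\theta$ has $\theta_j\in\mathcal K_j$ for all large $j$, so (10) proves (c). ∎

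## D Proof of Theorem 4.1 (Dependence Replaces Labels)

**Part (a).** By Theorem 3.5, it suffices to bound $\mathrm{OPT}_{\rm sym}$. Let $F$ have coverage at least $1-\alpha$ under the given model.

If $T=0$, the predictor $\max_\sigma F(\sigma x,y)$ is symmetric. It covers at least as often as $F$, and its size is at most $k!$ times that of $F$.

For $T\ge1$, fix a regular quantization. The $k!$ renamings of the array $(\pi_iB_i(y))_{i,y}$ are distinct. Let $\hat\sigma$ be a renaming that brings the empirical distribution of the labeled pairs $(\sigma X_t,Y_t)$ closest to this array, with ties broken uniformly. By Lemma C.1,

$$\mathbb P\{\hat\sigma\ne\mathrm{id}\}\le\varepsilon:=C\rho^T,$$

with constants depending only on $\theta$.

The predictor $F(\hat\sigma x,y)$, averaged over the ties, is symmetric. Its miscoverage is at most $\alpha+\varepsilon$, and its size exceeds that of $F$ by at most $k^{T_1}\varepsilon$. If $\varepsilon\le\alpha$, replace its output by the full set with probability $\varepsilon/\alpha$. The miscoverage becomes at most $(\alpha+\varepsilon)(1-\varepsilon/\alpha)\le\alpha$. Hence

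$$\mathrm{OPT}_{\rm sym}\le\mathrm{OPT}+2k^{T_1}\varepsilon/\alpha.$$

This bound is trivial if $\varepsilon>\alpha$, which includes $T=0$ once $C\ge1$.

**Part (b).** Start from a model with IID states. Independently at each time, with probability $\varepsilon$, replace the state by a uniform element of $\mathcal X$ and leave the observation unchanged. The new state–observation pairs are IID, so they form another model under which the predictor is valid.

With probability $(1-\varepsilon)^T\varepsilon^{T_1}$, no label is replaced and every target state is replaced. On this event, the predictor sees data from the original model, while the target is independent and uniform on $\mathcal X^{T_1}$. Therefore

$$(1-\varepsilon)^T\varepsilon^{T_1}\big(1-k^{-T_1}\,\mathbb E|\mathcal C_{1-\alpha}|\big)\le\alpha.$$

For $T=0$, take $\varepsilon=1$. For $T_1=1$, take $\varepsilon=1/(T+1)$ and use $(1-\varepsilon)^T\ge1/3$. ∎
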